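# A Short Proof of the Decomposition of the Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feelders showed that the weighted least squares isotonic regression on a finite partially ordered set can be computed separately on each connected component of the violation graph. We prove this theorem directly from the definition. If the separate solutions did not fit together, one of them could be improved by changing a single value.

## 1 Introduction

Isotonic regression fits an order-preserving function to data on a partially ordered set [7]. Feelders [3] proved that the problem splits into independent subproblems, one for each connected component of the graph of pairs on which the data violate the order. His proof, the only published one we know of, rests on the correctness of the minimum lower sets algorithm [1], in a variant that produces the maximal partition of Dykstra et al. [2]. He analyses this algorithm with a lemma that compares weighted averages over downsets in two different graphs. The proof given here needs no algorithm, lower sets or averages, and no duality or min-max formula. We choose one pair of points and change one function value.

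Violation graphs also occur in monotonicity testing [4], and Stout [8] uses them in flow algorithms for $L_p$ isotonic regression. Our pair is obtained by a standard extremal choice. A related idea appears in Lange et al. [6], who repair Boolean functions by treating distant violating pairs first.

## 2 The isotonic regression

Throughout, $(X,\preceq)$ is a finite partially ordered set, with data $g:X\to\mathbb{R}$ and weights $w:X\to(0,\infty)$. We write $x\prec y$ if $x\preceq y$ and $x\neq y$. A *violation* of a function $f:X\to\mathbb{R}$ is a pair $(x,y)$ with $x\prec y$ and $f(x)>f(y)$. A function without violations is *isotonic*. The *isotonic regression* $g^*$ is the isotonic function that minimizes

$$Q(f)=\sum_{x\in X} w(x)\,[f(x)-g(x)]^2. \tag{1}$$

It exists and is unique, being the point of a nonempty closed convex set nearest to $g$ in a weighted Euclidean norm. For $C\subseteq X$, we write $(g|_C)^*$ for the isotonic regression obtained when the data, weights and order are restricted to $C$.

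The *violation graph* has node set $X$, and its edges are the violations of $g$. Directions are ignored when we speak of its connected components.

## 3 Decomposition

We first observe that a function with a violation has an outermost one.

**Lemma 1.** *If $h:X\to\mathbb{R}$ is not isotonic, then it has a violation $(x,y)$ such that*

$$h(u)\le h(y)\ \text{ for all } u\prec x, \qquad h(v)\ge h(x)\ \text{ for all } v\succ y. \tag{2}$$

**Proof:** Start with any violation $(x,y)$. If (2) fails at some $u$ or $v$, then $(u,y)$ or $(x,v)$ is again a violation, and we pass to it. Each step moves $x$ down or $y$ up in a finite order, so the process stops. □

We can now prove the theorem of Feelders.

**Theorem 1.** *If the violation graph has connected components $C_1,\ldots,C_k$, then*

$$g^*=(g|_{C_1})^*\cup\cdots\cup(g|_{C_k})^*.$$

**Proof:** Let $h$ be the right-hand side. Since $Q$ is a sum over the components, $h$ minimizes $Q$ in the class $\mathcal F$ of functions that are isotonic on each component. Every isotonic function belongs to $\mathcal F$, so it suffices to show that $h$ is isotonic.

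Suppose it is not, and take $(x,y)$ from Lemma 1. If $g(x)<h(x)$, lower the value at $x$ to $\max\{g(x),h(y)\}$. This brings it strictly closer to $g(x)$ and, by (2), creates no new violation. We thus stay in $\mathcal F$ and decrease $Q$, which is impossible. In the same way $g(y)>h(y)$ is impossible, since we could raise the value at $y$ to $\min\{g(y),h(x)\}$. Therefore

$$g(x)\ \ge\ h(x)\ >\ h(y)\ \ge\ g(y). \tag{3}$$

So $(x,y)$ is an edge of the violation graph, and $x$ and $y$ lie in one component. But $h$ is isotonic on that component, which contradicts $h(x)>h(y)$. □

The proof is now complete, and the rest of this section records what else it gives. First, a point that takes part in no violation of $g$ is a component by itself. This yields the following consequence, noted in [3]; see [5] for a related reduction in ordinal classification.

**Corollary 1.** *If $x$ takes part in no violation of $g$, then $g^*(x)=g(x)$.*

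Second, the constraints that the data already satisfy can be dropped even inside a component. This is close in spirit to the use of violation graphs in [8], and we claim no priority for it.

**Proposition 1.** *The isotonic regression $g^*$ is the unique minimizer of $Q$ among the functions $f$ that satisfy $f(x)\le f(y)$ for every violation $(x,y)$ of $g$.*

**Proof:** This class is closed and convex and contains all isotonic functions. Hence $Q$ has a unique minimizer $h$ in it, and it suffices to show that $h$ is isotonic. If it is not, take $(x,y)$ from Lemma 1. The two changes used above create no new violation, so they stay in the class, and (3) follows as before. Then $(x,y)$ is a violation of both $g$ and $h$, contrary to the definition of the class. □

Third, the argument uses only that $Q$ is a sum of one-point losses, each of which decreases strictly as the fitted value moves towards the observed one. For any loss of this kind, such as $\sum_x w(x)|f(x)-g(x)|^p$ with $0<p<\infty$, any choice of optimal isotonic fits on the components therefore combines into an optimal isotonic fit on $X$.

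Our one-point change can be seen as a local form of the truncation behind a classical fact, namely that isotonic bounds on $g$ are also bounds on $g^*$ [7, Chapter 1]. Applied within each component, that fact offers another way to show that $h$ is isotonic. The proof above does not use it.

## 4 Examples

All weights in this section equal one, and functions are written as lists of values.

Take the chain $x_1\prec\cdots\prec x_5$ with $g=(3,1,2,6,4)$. The violations of $g$ are $(x_1,x_2)$, $(x_1,x_3)$ and $(x_4,x_5)$, so the components are $\{x_1,x_2,x_3\}$ and $\{x_4,x_5\}$. Their regressions are $(2,2,2)$ and $(5,5)$, and Theorem 1 gives $g^*=(2,2,2,5,5)$.

To see the role of Lemma 1, consider $f=(5,5,5,4,4)$, which is isotonic on each component but not on $X$. The violation $(x_3,x_4)$ is of no use: $x_2$ prevents us from lowering $f(x_3)$, and $x_5$ prevents us from raising $f(x_4)$. Moving outward leads to $(x_1,x_5)$, where nothing is in the way. Lowering $f(x_1)$ to $\max\{3,4\}=4$ reduces $Q$ from $33$ to $30$.

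Moving outward relies on transitivity, and the violation graph must indeed be formed from all comparable pairs. Take the chain $x_1\prec x_2\prec x_3$ with $g=(5,0,1)$. Counting only violations between neighbours would separate $x_3$ from $\{x_1,x_2\}$ and produce $(2.5,\,2.5,\,1)$, which is not isotonic. The violation $(x_1,x_3)$ joins the three points into one component, and $g^*=(2,2,2)$.

## 5 Conclusion

The decomposition theorem follows from one observation: an outermost violation of the combined solution would also be a violation of the data, and would therefore lie within a component. Checking this takes only the definition of the isotonic regression and a change of value at a single point.
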